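\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{defi}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{coro}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\rd}{\operatorname{read}}
\newcommand{\clip}{\operatorname{clip}}

\title{Non-convex Learning over Distributed Features:\\ The Optimal Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parties that hold different features of the same samples can train a joint linear model by sending one number per sample in each round. For smooth non-convex losses, ADMM sharing and gradient methods reach gradient norm $\epsilon$ in $O(\epsilon^{-2})$ rounds. We show that, for samples of bounded norm, the optimal exponent is $1$. A deterministic algorithm needs $O(1/\epsilon)$ rounds, for any number of samples, features and parties. Conversely, every randomized protocol that sends $b$ bits per sample per round needs $\epsilon^{-1+o(1)}/b$ rounds in the worst case. The lower bound places no restriction on the form of the messages, and it holds for two parties who both know the losses. We also determine how the complexity depends on the spectral norm of the data, and we prove a lower bound on the information about the features that a protocol must disclose, even if its messages are real-valued.
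\end{abstract}

\section{Introduction}

The features that describe one person are often held by several organizations. These can fit a joint linear model without pooling their data. In each round, every party sends one partial prediction per sample to a central node that knows the labels. Each round takes time and discloses something about the features, so one wants as few rounds as possible.

Hu, Liu, Kong and Niu \cite{hu} studied this problem for smooth non-convex losses. They gave a parallel ADMM sharing algorithm with an iteration bound for a squared stationarity measure; in terms of the gradient norm $\epsilon$, the bound is $O(\epsilon^{-2})$. They stressed that the privacy loss grows with the number of rounds, and observed that ADMM can need far fewer rounds than a gradient method. How many rounds are really necessary? The $\epsilon^{-2}$ lower bound for gradient oracles \cite{carmon} does not say. The central node knows the whole non-convex part of the objective, and each party knows its own data and may encode it in any way. Only a linear map is hidden.

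In this paper, we answer the question up to a subpolynomial factor. Suppose the losses are nonnegative and $L$-smooth, the initial risk is at most $\Delta$, the samples have norm at most $1$, and their second-moment matrix has norm at most $\sigma\le1$. Put
\begin{equation}\label{eq:Q}
Q=\min\Big\{\frac{\sqrt{L\Delta}}{\epsilon},\ \frac{\sigma L\Delta}{\epsilon^2}\Big\}.
\end{equation}
We show that $O(Q)$ rounds suffice, with a logarithmic number of bits per sample per round, and that $Q^{1-o(1)}$ such rounds are necessary. With no spectral assumption, the answer is thus the square root of the standard bound. The standard bound, which is the second term of \eqref{eq:Q}, has the right exponent when $\sigma\le\epsilon/\sqrt{L\Delta}$.

The lower bound is the main contribution. It says that, to find a $(1/N)$-stationary point of a risk with $N$ samples, two parties must send $N^{2-o(1)}$ bits. This is nearly the cost of sending their Gram matrices. The same bound holds for the mutual information between the features and the transcript. So on some data, keeping raw features and model parameters local cannot substantially reduce the number of bits disclosed.

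\subsection{Related Work}

{\bf Learning over Distributed Features.} The analysis in \cite{hu} builds on that of sequential ADMM in \cite{hong}. Later methods use local updates \cite{fedbcd} or saddle point formulations \cite{bez}. Round lower bounds for convex problems and restricted classes of algorithms are proved in \cite{chen}. A lower bound for all interactive protocols is proved in \cite{scal} for an inference task, where the cost per party is nearly linear in the sample size. We know of no earlier matching bounds for non-convex losses.

{\bf Lower Bounds for Stationary Points.} Oracle lower bounds appear in \cite{carmon,hz}. The distributed round bounds of \cite{as,sun} restrict how iterates are formed. The bit lower bounds of \cite{ak} need no such restriction, but concern approximate global minima. Our use of query-to-communication lifting follows work on fixed points and local search \cite{gr,bdn}. There the parties' inputs can describe an essentially arbitrary function. Here they may only be the columns of a matrix, the objective must be a sum of public univariate functions, and any polynomial loss in the reduction would give the wrong exponent.

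{\bf Techniques.} Treating the leading singular directions separately is a known way to speed up optimization \cite{gonen,liu,kos}, and our algorithm applies it to the sharing problem. The lower bound uses two published results: the hardness of Forrelation \cite{aa}, in the form proved by Bansal and Sinha \cite{bs}, and the lifting theorem of \cite{cfkmp}. Our multiscale objective was suggested by Whitney's example \cite{whitney} and by the hierarchical certificates of \cite{bg}. Our penalties are of the Fenchel type used to train networks in \cite{gu}.

\section{Non-convex Risk Minimization over Distributed Features}

The data matrix $\D=(\D_1,\dots,\D_M)$ has $N$ rows $\D^i$. Party $m$ holds the columns $\D_m$ and the corresponding block $x_m$ of the model $x$. Absorbing the labels into the losses $l_i$, we consider
\[
F(x)=\frac1N\sum_{i=1}^N l_i\Big(\sum_{m=1}^M\D_m^ix_m\Big)+\frac\lambda2\|x\|^2,\qquad\lambda\ge0 .
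\]
Norms are Euclidean for vectors and spectral for matrices. A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz. A point $x$ is \emph{$\epsilon$-stationary} if $\|\nabla F(x)\|\le\epsilon$.

\begin{assume}\label{as}
\begin{enumerate}
\item Each $l_i:\R\to[0,\infty)$ is $L$-smooth, and $F(0)\le\Delta$.
\item $\|\D^i\|\le1$ for all $i$, and $\|\D\|^2\le\sigma N$, where $0<\sigma\le1$.
\end{enumerate}
\end{assume}
The row bound implies the spectral bound with $\sigma=1$. The privacy analysis of \cite{hu} normalizes each party's part of a row instead. That case reduces to ours with $ML$ in place of $L$.

\begin{defi}
In each round of a \emph{protocol}, every party sends a message to the central node, which replies. The central node knows the losses and holds no features. Computation, shared randomness and the length of the replies are unlimited. At the end, party $m$ outputs $x_m$. The protocol \emph{succeeds} if $x$ is $\epsilon$-stationary. It has \emph{bandwidth $b$} if each message of a party has at most $bN$ bits.
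\end{defi}

Replacing $l_i(z)$ by $l_i(z\sqrt{\Delta/L})/\Delta$, $\lambda$ by $\lambda/L$ and $\epsilon$ by $\epsilon/\sqrt{L\Delta}$ gives an equivalent problem with the same $Q$. From now on, $L=\Delta=1$.

\section{The Deflated Sharing Algorithm}

Let $A=\D/\sqrt N$, with blocks $A_m$, and let $\ell(z)=\frac1N\sum_il_i(\sqrt Nz_i)$. Then $F(x)=\ell(Ax)+\frac\lambda2\|x\|^2$, the function $\ell$ is $1$-smooth, and $\|A\|_F\le1$. Put $\tau=\min\{\sigma,\epsilon\}$, so that $Q=\tau/\epsilon^2$. If $N\le Q$, let $k=N$. Otherwise let $k=0$ if $\sigma\le\epsilon$, and $k=\lceil1/\epsilon\rceil$ if $\sigma>\epsilon$.

Let the columns of $U_m$ be the leading $\min\{k,\operatorname{rank}A_m\}$ right singular vectors of $A_m$, and let $P_m=I-U_mU_m^\top$. Write $x_m=U_m\theta_m+w_m$ with $w_m=P_mw_m$. Once the central node has the predictions $A_mU_m$, it can optimize over $\theta$ without communication. The loss has curvature at most $\tau$ in $w$, so the parties can take long steps. Algorithm~\ref{alg} alternates these two updates.

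\begin{algorithm}[t]
\caption{The Deflated Sharing Algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE Party $m$ sets $w_m=0$ and sends the columns of $V_m=A_mU_m$, one per round. Let $V=(V_1,\dots,V_M)$.
\STATE The central node sets $\theta=0$ if $\lambda\le\tau$. Otherwise it minimizes $\ell(V\theta)+\frac\lambda2\|\theta\|^2$ over $\|\theta\|\le\sqrt{2\sigma}/\lambda$.
\LOOP
\STATE Write $y=\nabla\ell(V\theta+\sum_mA_mw_m)$ and $g_0=V^\top y+\lambda\theta$. The central node repeats $\theta\leftarrow\theta-g_0/(\sigma+\lambda)$ until $\|g_0\|\le\epsilon/4$, and then broadcasts $y$.
\STATE Party $m$ computes $g_m=P_mA_m^\top y+\lambda w_m$ and sends $\min\{\|g_m\|,\epsilon\}$.
\STATE If the vector of these $M$ numbers has norm at most $\epsilon/2$, party $m$ receives $\theta_m$, outputs $U_m\theta_m+w_m$ and stops.
\STATE Party $m$ sets $w_m\leftarrow w_m-g_m/(\tau+\lambda)$ and sends $A_mw_m$.
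\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Round Complexity Analysis}

\begin{theorem}\label{th:upper}
Suppose Assumption~\ref{as} holds and $Q\ge2$. For every $\lambda\ge0$, Algorithm~\ref{alg} finds an $\epsilon$-stationary point in $O(\min\{N,Q\})$ rounds. It does so with all messages, in both directions, rounded to $O(N\log(MQ))$ bits.
\end{theorem}
The constants are absolute. For $\lambda\le\tau$, the algorithm uses only singular value decompositions and $O(Q^2)$ gradient steps. For larger $\lambda$, Line 2 is a global minimization, which needs no communication but may be computationally expensive.

\section{A Lower Bound for All Protocols}

\begin{theorem}\label{th:lower}
For every $\gamma>0$ there is $N_0$ such that the following holds for all $\sigma,\epsilon$ and $N$ with $N_0\le N\le Q$. There are losses $l_1,\dots,l_N$ and a family of at most $2^{N^2}$ data matrices $(\D_1,\D_2)$, satisfying Assumption~\ref{as} with $\lambda=0$, such that in any protocol that succeeds with probability at least $5/8$ on every member of the family, the two parties send at least $N^{2-\gamma}$ bits in the worst case.
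\end{theorem}
The losses are the same throughout the family, so everyone may know them. The matrices have full column rank, as assumed in \cite{hu}. In $R$ rounds two parties send at most $2bNR$ bits, so the choice $N=\lfloor Q\rfloor$ gives our main conclusion.

\begin{coro}\label{cor}
Let $R^*$ be the least number of rounds in which two parties with bandwidth $b$ can succeed with probability $2/3$ on every instance satisfying Assumption~\ref{as}. There is an absolute constant $C$ such that, for every $\gamma>0$, all sufficiently large $Q$ and all $b\ge C\log Q$,
\[
Q^{1-\gamma}/b\ \le\ R^*\ \le\ CQ .
\]
In particular, if $\sigma=1$ and $b=\epsilon^{-o(1)}$, then $R^*=\epsilon^{-1+o(1)}$.
\end{coro}

\subsection{Outline of the Construction}

The data hide a chain of $T\approx N$ short keys. Each key gives the location of the next in a table shared between the parties. Every bit of the table is encoded by Forrelation instances. As a result, reading it costs nearly $N$ bits of communication, although a shallow network with small Lipschitz constant can decode it. Penalties turn this network into a sum of univariate losses.

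We then need an objective that decreases along the chain and is stationary only at its end. The difficulty is that a network enforced by penalties can be made to give a wrong answer, at a price proportional to the square of its scale. A look-up that certifies a decrease of $2^j$ must therefore have scale about $2^{j/2}$, and look-ups of large scale are too expensive to move at every step. We arrange the keys in a binary tree and use one scale for each level, so that scale $2^{j/2}$ moves only about once in $2^j$ steps. The total decrease is then $T^{1+o(1)}$, while the gradient of the summed loss has norm at least $T^{-o(1)}$ until the last key is found.

\subsection{Leakage Analysis}

One might hope that long, noisy messages could disclose little. The next theorem rules this out. Let $\Pi$ be everything the central node sees, including its own and the shared randomness, and let $I$ denote mutual information in bits.

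\begin{theorem}\label{th:leak}
For every $\gamma>0$ there is $N_0$ such that, for $N_0\le N\le Q$, there are fixed losses and a random two-party data matrix $\D$, satisfying Assumption~\ref{as} and of entropy at most $N^2$, with the following property. Every $R$-round protocol that succeeds with probability $2/3$ for $\lambda=0$ satisfies
\[
I(\D;\Pi)\ \ge\ N^{2-\gamma}-R ,
\]
even if its messages are arbitrary real vectors.
\end{theorem}

\section{Conclusion}

With about one number per sample per round, non-convex learning over distributed features takes $Q^{1-o(1)}$ rounds in the worst case, and $O(Q)$ rounds always suffice. Some questions remain. The bounds differ by a subpolynomial factor. The worst case occurs at $N\approx Q$, and we do not determine the total communication when $N$ is much larger. The hard losses are constructed for the proof, and a particular loss with bounded higher derivatives may be easier. Finally, we treat only ridge regularization without constraints, and we claim no differential privacy for Algorithm~\ref{alg}.

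\section{Supplementary Materials}

\subsection{Proof of Theorem~\ref{th:upper}}

Since $\ell$ is nonnegative and $1$-smooth, $\|\nabla\ell\|^2\le2\ell$. Hence $\sqrt{2\ell}$ is $1$-Lipschitz and $\|\nabla\ell(z)\|\le\sqrt2+\|z\|$. From $Q\ge2$ and $\sigma\le1$ we get $\epsilon\le\sqrt\sigma\le\epsilon Q$, and so $\sigma\le\tau Q$. Also
\begin{equation}\label{eq:tail}
\|Aw\|^2\le\tau\|w\|^2\quad\text{whenever } w_m=P_mw_m\text{ for all }m.
\end{equation}
This is clear if $k=N$ or $k=0$. In the remaining case it follows from $\sum_m\|A_mP_m\|^2\le\|A\|_F^2/(k+1)\le\epsilon=\tau$. Thus $F$ is $(\sigma+\lambda)$-smooth, and it is $(\tau+\lambda)$-smooth in $w$.

{\bf Rounding.} Let $\zeta=c/Q^2$, with $c$ a small absolute constant. Transmit $V$ with error at most $\zeta\sqrt\sigma$, each $A_mw_m$ with error $\zeta/M$, the vector $y$ with error $\zeta$, and the numbers in Line 5 with error $\epsilon/(16M)$. Suppose that
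\begin{equation}\label{eq:region}
\sqrt\sigma\,\|x\|\le66Q .
\end{equation}
Then $\|\nabla\ell(Ax)\|=O(Q)$, and the computed $y$ differs from $\nabla\ell(Ax)$ by $O(\zeta Q)$. So $g_0$ and $(g_1,\dots,g_M)$ differ from $\nabla_\theta F$ and $\nabla_wF$ by $O(\zeta Q\sqrt\sigma)\le\epsilon/16$.

A ball in $\R^N$ has a net of relative accuracy $\eta\le1$ with at most $(3/\eta)^N$ points. The columns of $V$ have norm at most $\sqrt\sigma$, and $k\le Q+1$. So under \eqref{eq:region} each message takes $O(N\log(MQ))$ bits.

{\bf Initialization.} We claim that the point $x^0$ chosen in Line 2 satisfies
\begin{equation}\label{eq:gap}
F(x^0)-\inf F\le\frac{4\tau}{\tau+\lambda},\qquad\sqrt\sigma\,\|x^0\|\le\sqrt2\,Q .
\end{equation}
For $\lambda\le\tau$ this follows from $F(0)\le1$. Let $\lambda>\tau$. By \eqref{eq:tail} and Cauchy--Schwarz,
\[
2\ell(V\theta)\le\big(\sqrt{2\ell(Ax)}+\sqrt\tau\|w\|\big)^2\le(1+\tau/\lambda)\big(2\ell(Ax)+\lambda\|w\|^2\big).
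\]
As $\inf F\le1$, the minimum of $F$ over $\{w=0\}$ is at most $\inf F+\tau/\lambda$. A minimizer has $\lambda\theta=-V^\top\nabla\ell(V\theta)$ and $\ell(V\theta)\le1$, so it lies in the ball of Line 2. On that ball $\sqrt\sigma\|\theta\|\le\sqrt2Q\tau/\lambda$, and rounding $V$ changes the objective by $O(\zeta Q^2\tau/\lambda)\le\tau/(2\lambda)$. Hence $F(x^0)-\inf F\le2\tau/\lambda$, which gives \eqref{eq:gap}.

{\bf Descent.} Every update moves one block, $\theta$ or $w$, by $-g/h$, where $h$ is the smoothness bound for that block and $\|g\|\ge\epsilon/4$. If \eqref{eq:region} holds before the update, the error in $g$ is at most $\|g\|/4$. Then $F$ decreases by at least
\[
\frac{\|g\|^2}{4h}\ \ge\ \max\Big\{\frac{\epsilon^2}{64h},\ \frac\epsilon{16}\cdot\frac{\|g\|}h\Big\}.
\]
By \eqref{eq:gap}, the total length of the updates is at most $64/\epsilon$, so \eqref{eq:region} holds throughout by induction. There are at most $256\tau/\epsilon^2=256Q$ updates of $w$, and at most $256\sigma/\epsilon^2\le256Q^2$ updates of $\theta$. If $k=N$, then $A_mP_m=0$ and $w$ is never updated. So the number of rounds is $O(\min\{N,Q\})$.

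At termination $\|\nabla_\theta F\|\le5\epsilon/16$ and $\|\nabla_wF\|\le10\epsilon/16$, so $\|\nabla F\|\le3\epsilon/4$. It suffices to deliver $\theta$ with error $\epsilon/(4(\sigma+\lambda))$. By \eqref{eq:region} and the bound on $\nabla_\theta F$, we have $(\sigma+\lambda)\|\theta\|=O(\sqrt\sigma Q)=O(\epsilon Q^2)$. Each $\theta_m$ has at most $N$ entries, so it also fits in $O(N\log(MQ))$ bits. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:lower}}

Fix an integer $r\ge\max\{4,6/\gamma\}$. Constants may depend on $r$. Let $n=2^\nu$ be the largest power of two not exceeding $N^{1-1/r}$. In this subsection we set
\[
k=\nu-3,\qquad T=2^{k+1}-1<n/4,\qquad\beta=2\nu^2,\qquad t=\lfloor n^{1-3/r}\rfloor .
\]
\emph{Polylogarithmic} means $\nu^{O(1)}$. Let $H$ be the orthogonal $n\times n$ Hadamard matrix, and let $\circ$ denote the entrywise product. Lemmas~\ref{lem:g} and~\ref{lem:chain} give a hard communication problem. Lemmas~\ref{lem:land}--\ref{lem:pen} turn it into risk minimization.

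\subsubsection*{Part 1. A hard communication problem}

For $z=(z_1,\dots,z_r)\in\{\pm1\}^{rn}$, let $\operatorname{forr}(z)$ be the mean of the entries of
$z_r\circ H(z_{r-1}\circ\cdots H(z_2\circ Hz_1)\cdots)$. We use the following two results. The first is the distributional statement from which Bansal and Sinha derive their Theorem 1.3, with weaker parameters.

\begin{fact}[{\cite[Section 3]{bs}}]\label{f:bs}
Let $\delta=2^{-5r}$. For large $n$ there is a distribution $\mathcal F$ on $\{\pm1\}^{rn}$ with $\Pr_{\mathcal F}[\operatorname{forr}\ge\delta]\ge\delta$, such that the acceptance probabilities of any randomized decision tree of depth at most $n^{1-2/r}$ under $\mathcal F$ and under the uniform distribution differ by $o(1)$.
\end{fact}

\begin{fact}[{\cite[Theorem 1.2]{cfkmp}}]\label{f:lift}
Let $\mathcal S$ be a search problem on $n'$ bits, with $n'$ large. Replace each bit by the inner product modulo $2$ of two strings of length $C\lceil\log n'\rceil$, one held by each of two players, where $C$ is a large absolute constant. If $\mathcal S$ needs $q$ randomized queries for error $1/2$, then the resulting problem needs $\Omega(q-O(1))$ bits of public-coin communication for error $3/8$.
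\end{fact}

We need a version of Forrelation whose intermediate vectors have small entries. Let $\clip(a)=a\chi(a/\nu)$, where $\chi:\R\to[0,1]$ is a fixed smooth function equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Write $\|v\|_n=\|v\|/\sqrt n$, and define
\begin{equation}\label{eq:f}
v_1=z_1,\qquad v_{i+1}=z_{i+1}\circ\clip(Hv_i),\qquad f(z)=\operatorname{mean}(v_r)+\frac r{2\delta}\big(1-\|v_r\|_n^2\big).
\end{equation}
Let $g$ be the partial function equal to $1$ if $f\ge\delta/2$ and to $0$ if $f\le\delta/4$.

\begin{lemma}\label{lem:g}
For large $n$, no randomized decision tree of depth $t$ computes $g$ with error at most $1/3$.
\end{lemma}
{\bf Proof.} Let $e_i=\|Hv_i-\clip(Hv_i)\|_n$ for $i<r$. Since $(a-\clip a)^2\le a^2-(\clip a)^2$, we have $\sum_ie_i^2\le1-\|v_r\|_n^2$. Without clipping, each step of the recursion is an isometry. Therefore
\[
\operatorname{forr}(z)\le\operatorname{mean}(v_r)+\sum_ie_i\le\operatorname{mean}(v_r)+\frac\delta2+\frac r{2\delta}\sum_ie_i^2\le f(z)+\frac\delta2 .
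\]
So $g=1$ with probability at least $\delta$ under $\mathcal F$.

Now let $z$ be uniform. Given $z_1,\dots,z_{i-1}$, each entry of $Hv_i$ is a Rademacher sum of variance at most $1$. By Hoeffding's inequality, with probability at least $1-2rne^{-\nu^2/2}$ no entry is clipped, and then $\|v_r\|_n=1$. Also $\operatorname{mean}(v_r)$ has second moment at most $1/n$. So $g=0$ with probability $1-o(1)$.

A tree as in the lemma could be amplified to error $\delta/4$ with depth $O(t)\le n^{1-2/r}$. It would distinguish the two distributions with advantage $\delta/2-o(1)$, contrary to Fact~\ref{f:bs}. \hfill$\square$

\medskip
Number the nodes of the complete binary tree of height $k$ by $1,\dots,T$ in post-order. Thus the root is $T$, and the right child of an internal node $u$ is $u-1$. Leaves have height $\hgt(u)=0$. The \emph{name} of a node consists of its height and its path from the root, written as a binary word with $0$ for left and padded to length $k$.

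A \emph{table} consists of $2\nu$ arrays of $n$ cells, each cell holding $O(\beta)$ bits. A string $\omega\in\{0,1\}^\beta$ gives one address in each array. Let $\rd(\omega)$ be the XOR of these $2\nu$ cells. The table is \emph{legal} if there are distinct \emph{keys} $\omega_1=0,\omega_2,\dots,\omega_T$ such that
\begin{equation}\label{eq:rec}
\rd(\omega_u)=(\text{name of }u,\ \omega_{u+1},\ 0^{2\beta})\qquad(1\le u<T),
\end{equation}
and $\rd(\omega)$ ends in $0^{2\beta}$ for no other $\omega$. A legal table determines its keys.

Encode each bit of the table by a \emph{block} of $2\nu$ inputs of $g$, the XOR of whose values is that bit. Then encode each bit of each block by an inner product, as in Fact~\ref{f:lift}. The players' inputs $X_1,X_2$ have $n^2\nu^{O(1)}$ bits. Call $(X_1,X_2)$ \emph{legal} if all the inputs of $g$ lie in its domain and the encoded table is legal.

\begin{lemma}\label{lem:chain}
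A protocol that outputs $\omega_T$ with probability at least $5/8$ on every legal pair communicates $\Omega(Tt)$ bits.
\end{lemma}
{\bf Proof.} \emph{Cell queries.} In each array independently, assign distinct uniformly random addresses to the nodes, with address $0$ for node $1$. This defines the keys. Fill the cells uniformly at random subject to \eqref{eq:rec}. Given the keys, any set of cells that omits a cell of each of $\omega_1,\dots,\omega_{T-1}$ is uniformly distributed. So $\rd(\omega)$ is uniform for every other $\omega$, and the table is legal with probability at least $1-2^{-\beta}$.

We claim that an algorithm that opens at most $T$ cells outputs $\omega_T$ with probability at most $T/n^2$. Let it also open the $2\nu$ cells of its output. Call a key \emph{complete} once all its cells are open. The algorithm cannot complete all the keys. So if it succeeds, then for some $u<T$ it completes $\omega_{u+1}$ while $\omega_u$ is incomplete.

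Fix $u$, and modify the experiment by filling the cells of $\omega_u$ and $\omega_{u+1}$ uniformly. Every transcript in which neither key is complete has the same probability as before, given the keys. Such a transcript determines the next cell to be opened, so the probability of our event is unchanged. In the modified experiment, given the other keys, $\omega_{u+1}$ is independent of the table. Its $2\nu$ addresses are independent, and each is uniform on at least $3T$ values. At most $3T/2$ cells are opened, so $\omega_{u+1}$ is completed with probability at most $2^{-2\nu}=n^{-2}$. Summing over $u$ proves the claim.

\emph{One block.} We use a standard XOR argument (cf.\ \cite{drucker}). By Lemma~\ref{lem:g} and the minimax theorem, there is a distribution on the domain of $g$ under which every tree of depth $t$ has correlation at most $1/3$ with $(-1)^g$. Draw $2\nu$ independent inputs from it. For a partial assignment $\alpha$ to one input, let $c(\alpha)$ be the best correlation attainable given $\alpha$ with $t-|\alpha|$ more queries. The inputs stay independent given any transcript. Hence $\prod_ic(\alpha_i)$ is a supermartingale along any tree of depth $t$, and at a leaf it bounds the absolute conditional bias of the XOR. The correlation of the tree with the XOR is therefore at most $3^{-2\nu}\le n^{-3}$. Let $\mathcal V_a$ be the law of the block given that the XOR is $a$. It follows that the leaf distributions of any tree of depth $t$ under $\mathcal V_0$ and $\mathcal V_1$ are within $2n^{-3}$ in total variation.

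\emph{Composition.} Encode each bit $a$ of the random table by an independent sample of $\mathcal V_a$. Simulate a tree of depth $Tt$ on this encoding as follows. Answer its first $t$ queries to each block according to $\mathcal V_0$. At the next query to that block, open the cell, learn $a$, and continue according to $\mathcal V_a$ conditioned on the answers so far (arbitrarily if they have probability zero). This opens at most $T$ cells.

Fix the table and pass from true to simulated answers one block at a time. With all other randomness fixed, the first $t$ queries to a block form a tree of depth $t$, and afterwards both processes use the same conditional law. So each block changes the law of the output by at most $2n^{-3}$. There are $n\nu^{O(1)}$ blocks. Hence the tree outputs $\omega_T$ with probability $o(1)$. Now apply Fact~\ref{f:lift} to the search problem in which any answer is allowed on an illegal input. \hfill$\square$

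\subsubsection*{Part 2. A function whose stationary points reveal the last key}

We use $2k+1$ \emph{registers} $\rho$, each with a variable $p_\rho\in\R^\beta$. One belongs to the root. For each $j<k$, one is shared by all left children of height $j$, and one by all right children of height $j$. Write $\rho(u)$ for the register of $u$, and $\hgt(\rho)$ for the height of the nodes of $\rho$.

Let $s(a)$ be $1$ for $a\le\frac1{20}$, $\cos^2(10\pi(a-\frac1{20}))$ on $[\frac1{20},\frac1{10}]$, and $0$ for $a\ge\frac1{10}$. Let $q(a)$ be $a^2/8$ for $|a|\le2$, $1-(4-|a|)^2/8$ for $2\le|a|\le4$, and $1$ for $|a|\ge4$. For a node $u$, with $\rho=\rho(u)$ and $v=p_\rho-\omega_u$, put
\[
s_u=s(\|v\|^2),\qquad q_u=\frac1\beta\sum_{i=1}^\beta q(v_i),\qquad W_\rho=\operatorname{dist}\big(p_\rho,[0,1]^\beta\big)^2 .
\]
Then $0\le q_u\le1$ and $\|\nabla q_u\|\le1$. Since $s'=-20\pi\sqrt{s(1-s)}$, the gradient $\nabla s_u$ is a nonpositive multiple of $v$, and
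\begin{equation}\label{eq:s}
2\sqrt{\min\{s_u,1-s_u\}}\le\|\nabla s_u\|\le20 .
\end{equation}
Treating the coordinates with $|v_i|\le2$ and with $|v_i|>2$ separately gives
\begin{equation}\label{eq:q}
\langle v,\nabla q_u\rangle\ge0,\qquad\langle v,\nabla W_\rho\rangle\ge0,\qquad\big\langle v,\tfrac12\nabla q_u+\nabla W_\rho\big\rangle\ge\frac{\|v\|^2}{8\beta}.
\end{equation}

Consider the following random walk from the root. A \emph{test} of $u$ accepts with probability $s_u$, independently of earlier tests. At an internal node, first test the right child, and stop if it is accepted. Otherwise test the left child. If the left child is accepted, move to the right child; if not, move to the left child. Stop on reaching a leaf. The node at which the walk stops is its \emph{target}. A run tests at most one node of each register.

Let $a_j=3(j+1)2^j$. An accepted node of height $j$ earns reward $a_j$ if it is a left child and $2a_j$ if it is a right child. The \emph{cost} of a run with target $u$ is $2^{\hgt(u)}q_u$ minus the rewards earned. Define
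\[
G(p)=\mathbb E[\text{cost}]+\sum_\rho2^{\hgt(\rho)}W_\rho .
\]

\begin{lemma}\label{lem:land}
Let $\kappa=(10^5k^4\beta)^{-1}$. If $\|\nabla_{p_\rho}G(p)\|\le\kappa2^{\hgt(\rho)}$ for all $\rho$, then $\|p_{\rho(T)}-\omega_T\|<1/5$.
\end{lemma}
{\bf Proof.} By induction on $j$, a walk that is at a node of height $j$ earns further rewards of at most $a_j-3\cdot2^j$. For $u\ne T$ of height $j$, let $C_u^+$ and $C_u^-$ be the expected remaining costs when $u$ is accepted and rejected, with the reward for $u$ included in $C_u^+$. For a left child, $C_u^+\le2^j-a_j$ and $C_u^-\ge3\cdot2^j-a_j$. For a right child, $C_u^+\le2^{j+1}-2a_j$ and $C_u^-\ge3\cdot2^j-2a_j$. In both cases $C_u^-\le2^j$ and $C_u^+\ge-2a_j$. Thus
\begin{equation}\label{eq:C}
2^j\le C_u^--C_u^+\le7k2^j .
\end{equation}
For a register $\rho$ of height $j<k$, differentiation gives
\[
\nabla_{p_\rho}G=\sum_{u:\,\rho(u)=\rho}\Big(-\Pr[u\text{ is tested}]\,(C_u^--C_u^+)\nabla s_u+\Pr[\text{target}=u]\,2^j\nabla q_u\Big)+2^j\nabla W_\rho .
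\]
A target other than the root has been tested and rejected. So by \eqref{eq:s} and \eqref{eq:C}, the term for $u$ has norm at most $141k2^j\Pr[u\text{ is tested}]$.

Let the \emph{majority run} take a most likely outcome at each test. We show by induction along it that each of its tests has $\min\{s_u,1-s_u\}\le\kappa$. Suppose this holds before the test of $u$. Then $u$ is tested with probability at least $1-2k\kappa\ge1/2$, and the other nodes of $\rho=\rho(u)$ are tested with total probability at most $2k\kappa$. Let $v=p_\rho-\omega_u$. If $v=0$, then $s_u=1$. Otherwise take the inner product of $2^{-j}\nabla_{p_\rho}G$ with $v/\|v\|$ to get
\begin{equation}\label{eq:key}
\sqrt{\min\{s_u,1-s_u\}}+\Big\langle\frac v{\|v\|},\ \Pr[\text{target}=u]\,\nabla q_u+\nabla W_\rho\Big\rangle\le\kappa+282k^2\kappa\le283k^2\kappa .
\end{equation}
The inner product is nonnegative by \eqref{eq:q}, and $(283k^2\kappa)^2\le\kappa$. This completes the induction.

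Now let $u$ be the target of the majority run, so that $\Pr[\text{target}=u]\ge1/2$. If $u$ is the root, then \eqref{eq:key} holds without its first term, because the root is never tested. In either case \eqref{eq:q} and \eqref{eq:key} give $\|p_{\rho(u)}-\omega_u\|\le8\beta\cdot283k^2\kappa<1/5$. Then $s_u=1$, so the majority run cannot have rejected $u$. Hence $u$ is the root. \hfill$\square$

\medskip
For $0\le j<k$, let $2^jG_j$ be the part of the expected cost due to rewards at height $j$ and to targets of height $j+1$. Include the targets of height $0$ in $G_0$. Then
\begin{equation}\label{eq:dec}
G=\sum_{j<k}2^jG_j+\sum_\rho2^{\hgt(\rho)}W_\rho ,
\end{equation}
and $G_j$ depends only on registers of height at least $j$.

\subsubsection*{Part 3. Computing the function by shallow networks}

A \emph{network} of depth $J$ with input $p$ has gates $y_i=\phi_i(w_i)$, where $w=Bp+Ey+c$. The gates form $J$ layers, and each reads only $p$ and earlier layers. Each $\phi_i$ is continuously differentiable, compactly supported and $\frac12$-Lipschitz. The output is $\langle e,y\rangle$ plus a constant. The \emph{sensitivity} $\mu_i(p)$ is the derivative of the output with respect to a perturbation added to $y_i$.

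For $\Lambda\ge2$, the network is \emph{$\Lambda$-bounded} if $\|B\|$, $\|E\|$, $\|e\|$ and $\sum_i\int|\phi_i|$ are at most $\Lambda$. It is \emph{$\Lambda$-regular} if, in addition, for each gate either $\phi_i'$ is $\Lambda$-Lipschitz or $\mu_i(p)=0$ for all $p$.

\begin{lemma}\label{lem:net}
There are $\Lambda=\nu^{O(1)}$ and $J=O(\log\nu)$ with the following property. For each $j<k$ and each $(X_1,X_2)$, there is a $\Lambda$-bounded network of depth at most $J$, with at most $n\Lambda$ gates, that reads only registers of height at least $j$, such that:
\begin{enumerate}
\item Each gate is assigned to a player. The columns of $E$ indexed by the gates of player $m$ depend only on $X_m$. Nothing else depends on $(X_1,X_2)$.
\item If $(X_1,X_2)$ is legal, the network is $\Lambda$-regular and computes $G_j$.
\end{enumerate}
\end{lemma}
{\bf Proof.} \emph{Components.} Let $\psi$ be supported on an interval of polylogarithmic length, with $\psi$ and $\psi'$ having polylogarithmic Lipschitz constants. A \emph{narrow gate} applies $\psi$ to a scalar. A \emph{wide layer} applies $\psi$ to each entry of a vector $v\in\R^n$, stored as $v/\sqrt n$; its gates are $w\mapsto\psi(\sqrt nw)/\sqrt n$. We divide each gate by a polylogarithmic factor to make it $\frac12$-Lipschitz, and restore that factor in the outgoing weights.

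A narrow gate, or an entire wide layer, contributes a polylogarithmic amount to $\sum_i\int|\phi_i|$. We will use polylogarithmically many of each, joined by linear maps of polylogarithmic norm. The network is therefore $\Lambda$-bounded. Functions needed only on a polylogarithmic range, such as cosines and squares, are cut off outside a neighbourhood of that range. Products of bounded quantities are computed from $4ab=(a+b)^2-(a-b)^2$.

\emph{Look-up.} For each non-root register $\rho$ of height at least $j$, do the following.
\begin{enumerate}
\item[(a)] Apply to each entry of $p_\rho$ a narrow gate that equals $0$ on $[-\frac13,\frac13]$ and $1$ on $[\frac23,\frac43]$. Let $\alpha\in\R^\nu$ be the resulting address in one of the arrays.
\item[(b)] Each player has its own wide layer computing $h=(\cos\pi\langle a,\alpha\rangle)_{a\in\{0,1\}^\nu}$. The incoming map has norm at most $\sqrt\nu$. If $\alpha\in\{0,1\}^\nu$, then $n^{-1/2}Hh$ is the standard basis vector indexed by $\alpha$.
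\item[(c)] Arrange a player's bits for this array in polylogarithmically many $n\times n$ sign matrices $Y$. Columns are indexed by addresses, and rows by positions within a vector $z_i$. Write $Y=Y'\circ Y''$, where $Y',Y''$ are sign matrices of norm $O(\sqrt n)$. This is possible because, for uniformly random $Y'$, both $Y'$ and $Y\circ Y'$ are uniform. Apply $n^{-1/2}Y'H$ and $n^{-1/2}Y''H$, which have norm $O(1)$, to that player's copy of $h$. Pass the results through wide layers equal to the identity on $[-1,1]$, and multiply them entrywise. If $\alpha\in\{0,1\}^\nu$, the product is column $\alpha$ of $Y$.
\item[(d)] Entrywise products and a cosine evaluate the inner products modulo $2$. This gives every input $z$ of $g$ in the addressed cell. Compute $f(z)$ by \eqref{eq:f} with $O(r)$ wide layers. The products are available because the entries of $v_i$ are at most $2\nu$ in absolute value.
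\item[(e)] Apply to $f(z)$ a narrow \emph{threshold gate} with values in $[0,1]$, equal to $0$ on $(-\infty,\delta/4]$ and to $1$ on $[\delta/2,1+r/\delta]$. Compute the XORs over blocks and over arrays by narrow gates $a\mapsto(1-\cos\pi a)/2$.
\end{enumerate}
The inputs $X_1,X_2$ appear only in the maps of step (c). Assign the second player's copies of $h$ to that player and all other gates to the first. This gives property 1.

From now on, let the pair be legal. If every entry of $p_\rho$ is within $1/3$ of the corresponding entry of some $\omega\in\{0,1\}^\beta$, the look-up returns exactly $\rd(\omega)$, and all its threshold gates have derivative zero.

\emph{Computing $G_j$.} Let $S_\rho=s(\operatorname{dist}(p_\rho,\{0,1\}^\beta)^2)$. Narrow gates compute it directly from $p_\rho$ as $s(\sum_id(p_{\rho,i}))$. Here $d$ is a smooth function that equals the squared distance to $\{0,1\}$ where that distance is at most $1/3$, is at least $1/9$ elsewhere, and is constant outside a bounded interval. If $S_\rho\ne0$, the look-up is exact. It then tells whether the nearest vertex is the key of a node with register $\rho$. If so, call that node $u(\rho)$; the look-up also gives its name and the next key. Since the keys are distinct,
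\begin{equation}\label{eq:su}
s_u=S_\rho\,\mathbf 1[u(\rho)=u]\qquad\text{for every $u$ with register $\rho$.}
\end{equation}

For each $u<T$, exactly one run has target $u+1$, and $u$ is the last node it accepts. To describe this run, identify nodes with their paths. If $u=w1$, the target is $w$. If $u=w0$, the target is the leaf $w10\cdots0$. For each proper prefix $w'$ of the target, the run rejects $w'1$, and it accepts $w'0$ exactly when the next letter of the target is $1$. If the target is internal, the run ends by accepting $u$. So once $\rho=\rho(u)$ is fixed, the set of registers tested is fixed, and the letters of the tested nodes and the outcomes are constants or letters of $u$.

The probability of this run is a product of at most $2k$ factors $s_{u'}$ or $1-s_{u'}$, one of which is $s_u$. The probability that $u$ is accepted is the product up to that factor. By \eqref{eq:su}, only $u=u(\rho)$ contributes to the sums
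\[
\sum_{u:\,\rho(u)=\rho}\Pr[u\text{ is accepted}],\qquad\sum_{u:\,\rho(u)=\rho}\Pr[\text{target}=u+1]\;q_{u+1}.
\]
We compute each sum as $S_\rho\mathbf 1[u(\rho)\text{ is defined}]$ times the remaining factors. Each $s_{u'}$ is obtained from \eqref{eq:su}, with the indicator written as a product of bit comparisons $1-(a-a')^2$. The register of $u+1$ is determined by $\rho$ and at most one letter of $u$, and $\omega_{u+1}$ has been looked up. So $q_{u+1}$ is computed using the compactly supported gate $1-q$. The term with target $1$ is computed in the same way from its fixed run and $\omega_1=0$. All factors lie in $[0,1]$ for every $p$, and binary trees of products have depth $O(\log\nu)$. The function $G_j$ is a linear combination of these expressions with polylogarithmic coefficients, and it needs only registers of height at least $j$.

\emph{Regularity.} Narrow gates have $\Lambda$-Lipschitz derivatives. A wide gate in the look-up for $\rho$ affects the output only through the threshold gates of that look-up. If $S_\rho\ne0$, these have derivative zero. If $S_\rho=0$, small changes in their values leave the output unchanged, because everything computed from them is multiplied by $S_\rho$. In both cases the wide gate has sensitivity zero. \hfill$\square$

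\subsubsection*{Part 4. Replacing a network by univariate losses}

We now let the gate values $y$ be free variables, still writing $w=Bp+Ey+c$. The map $\mathrm{id}+\phi_i$ is an increasing bijection of $\R$ with $2$-Lipschitz inverse. Let $\alpha_i$ and $\bar\alpha_i$ be the functions with minimum $0$ such that
\[
\alpha_i'=\phi_i,\qquad\bar\alpha_i'(a)=-\phi_i\big((\mathrm{id}+\phi_i)^{-1}(a)\big).
\]
Both are $1$-smooth. They are bounded by $\int|\phi_i|$ and $\frac32\int|\phi_i|$, respectively. For $K\ge\Lambda$, define
\begin{equation}\label{eq:Psi}
\Psi(p,y)=K\sum_i\Big(\tfrac12(y_i+e_i/K)^2+\alpha_i(w_i)+\bar\alpha_i(y_i+w_i)\Big).
\end{equation}
This is a sum of nonnegative $K$-smooth functions of linear forms in $(p,y)$, three for each gate. If the network is $\Lambda$-bounded, then $\Psi(0,0)\le3K\Lambda$.

\begin{lemma}\label{lem:pen}
Let a $\Lambda$-regular network of depth $J$ compute $\mathcal G(p)$. If $\|\nabla_y\Psi(p,y)\|\le1/K$, then
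\[
\|\nabla_p\Psi(p,y)-\nabla\mathcal G(p)\|\le4\Lambda^{4J+6}/K .
\]
\end{lemma}
{\bf Proof.} Put $\Gamma=\Lambda^J$. For any diagonal $\Theta$ with $\|\Theta\|\le\frac12$, we have $(\Theta E)^J=0$. So $I-\Theta E$ and its transpose have inverses of norm at most $\Gamma$.

Let $y^*,w^*$ be the true values in the network at $p$, and let $\Theta=\operatorname{diag}(\phi_i'(w_i^*))$. The chain rule gives
\[
\mu=e+E^\top\Theta\mu,\qquad\nabla\mathcal G=B^\top\Theta\mu,\qquad\|\mu\|\le\Lambda\Gamma .
\]
Define $\xi_i=(\mathrm{id}+\phi_i)^{-1}(y_i+w_i)-w_i$, so that $y_i=\phi_i(w_i+\xi_i)+\xi_i$. By the mean value theorem, $\phi_i(w_i+\xi_i)-\phi_i(w_i)=\hat\theta_i\xi_i$, where $\hat\theta_i$ is a value of $\phi_i'$ between $w_i$ and $w_i+\xi_i$. Put $\hat\Theta=\operatorname{diag}(\hat\theta_i)$ and $\hat\mu=-K\xi$. The $i$th summand of \eqref{eq:Psi}, including the factor $K$, has partial derivative $e_i-\hat\mu_i$ in $y_i$ and $\hat\theta_i\hat\mu_i$ in $w_i$. Therefore
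\[
\nabla_y\Psi=e-\hat\mu+E^\top\hat\Theta\hat\mu,\qquad\nabla_p\Psi=B^\top\hat\Theta\hat\mu .
\]
The first identity gives $\|\hat\mu\|\le2\Lambda\Gamma$, so $\|\xi\|\le2\Lambda\Gamma/K$. Next,
\[
y-y^*=\Theta'\big(E(y-y^*)+\xi\big)+\xi
\]
for some diagonal $\Theta'$ of norm at most $\frac12$. Hence $\|y-y^*\|\le\frac32\Gamma\|\xi\|$, and $\|w-w^*\|+\|\xi\|\le4\Lambda^2\Gamma^2/K$.

Let $\eta=(\hat\Theta-\Theta)\mu$. By regularity, each gate has $\mu_i=0$ or $|\hat\theta_i-\Theta_{ii}|\le4\Lambda^3\Gamma^2/K$. So $\|\eta\|\le4\Lambda^4\Gamma^3/K$. Finally,
\[
(I-E^\top\hat\Theta)(\hat\mu-\mu)=E^\top\eta-\nabla_y\Psi,\qquad\nabla_p\Psi-\nabla\mathcal G=B^\top\big(\hat\Theta(\hat\mu-\mu)+\eta\big).
\]
The last vector has norm at most $\Lambda\big(\frac\Gamma2(\Lambda\|\eta\|+\frac1K)+\|\eta\|\big)\le4\Lambda^6\Gamma^4/K$. \hfill$\square$

\subsubsection*{Part 5. The hard instance}

Take $K=12\Lambda^{4J+6}/\kappa$. Then $K=\exp(O(\log^2\nu))=n^{o(1)}$. Let $\Psi_j(p,y^j)$ be the function \eqref{eq:Psi} for the $j$th network of Lemma~\ref{lem:net}. Let $x$ consist of the vectors $2^{\hgt(\rho)/2}p_\rho$ and $2^{j/2}y^j$, and define
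\[
\Phi(x)=\sum_{j<k}2^j\Psi_j(p,y^j)+\sum_\rho2^{\hgt(\rho)}W_\rho .
\]

{\bf Stationary points.} Suppose that the pair is legal and $\|\nabla\Phi(x)\|\le1/K$. The block of $\nabla\Phi$ belonging to $y^j$ is $2^{j/2}\nabla_{y^j}\Psi_j$. So Lemma~\ref{lem:pen} applies and gives $\|\nabla_p\Psi_j-\nabla G_j\|\le\kappa/3$. A register $\rho$ of height $i$ occurs in $\Psi_j$ and $G_j$ only for $j\le i$. Comparing with \eqref{eq:dec}, we get
\[
\|\nabla_{p_\rho}G\|\le\frac{2^{i/2}}K+\sum_{j\le i}2^j\frac\kappa3\le\kappa2^i .
\]
By Lemma~\ref{lem:land}, rounding $p_{\rho(T)}$ yields $\omega_T$.

{\bf Size.} A term $2^j\psi(\langle a,(p,y^j)\rangle)$ of $\Phi$ equals $\tilde\psi(\langle a,2^{j/2}(p,y^j)\rangle)$, where $\tilde\psi(z)=2^j\psi(2^{-j/2}z)$ has the same smoothness as $\psi$. The $j$th network reads only registers of height at least $j$. Restricted to these registers, the map $x\mapsto2^{j/2}(p,y^j)$ has norm at most $1$. The terms $2^{\hgt(\rho)}W_\rho$ are sums of nonnegative $2$-smooth functions of single coordinates of $x$, and they vanish at $0$. Hence, for some $Z=n^{o(1)}$ with $Z\ge K$,
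\[
\Phi(x)=\sum_{i=1}^{N'}\psi_i(\hat\D^ix),\qquad N'\le Zn,\qquad\|\hat\D\|\le Z,\qquad\Phi(0)\le Zn,
\]
where the $\psi_i$ are nonnegative and $Z$-smooth. This holds for all pairs $(X_1,X_2)$, and the $\psi_i$ do not depend on the pair. Each coordinate of $x$ is one of the linear forms, so $\hat\D$ has full column rank.

Set $l_i(z)=Z^5\psi_i(z/Z^3)$ and $\D=(\epsilon N/Z)\hat\D$. Add zero rows with zero losses to reach $N$ samples. This is possible because $Z^6n\le N$ for large $N$. The losses are $1$-smooth, and
\[
F(x)=\frac{Z^5}N\,\Phi\Big(\frac{\epsilon N}{Z^4}x\Big),\qquad\nabla F(x)=\epsilon Z\,\nabla\Phi\Big(\frac{\epsilon N}{Z^4}x\Big).
\]
Thus $F(0)\le1$. Since $N\le Q$, we have $\|\D\|\le\epsilon N\le\min\{1,\sqrt{\sigma N}\}$. So Assumption~\ref{as} holds. An $\epsilon$-stationary point of $F$ gives a point with $\|\nabla\Phi\|\le1/Z\le1/K$.

{\bf Reduction.} Give each gate variable to the player who owns the gate, and give the registers to player $1$. By Lemma~\ref{lem:net}, $\D_m$ depends only on $X_m$. The family has at most $2^{n^2\nu^{O(1)}}\le2^{N^2}$ members.

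Given a protocol as in the theorem, the players exchange the messages of the two parties. Both simulate the central node, which has no private input, using public coins. Player $1$ then rounds the root register and announces the result, using $\beta$ bits. On every legal pair this is $\omega_T$ with probability at least $5/8$. By Lemma~\ref{lem:chain}, the parties send
\[
\Omega(Tt)-\beta=\Omega(n^{2-3/r})\ge N^{2-6/r}\ge N^{2-\gamma}
\]
bits, for all $N$ larger than a bound that depends only on $\gamma$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:leak}}

Apply Theorem~\ref{th:lower} with $\gamma/2$. By the minimax theorem, there is a distribution on its finite family under which every protocol whose parties send fewer than $N^{2-\gamma/2}$ bits fails with probability more than $3/8$. Its entropy is at most $N^2$.

We use the following result of \cite{hjmr}, extended to general alphabets in \cite{leg}. For jointly distributed $(X,Y)$, a sender who knows $X$ and shares randomness with a receiver can let the receiver sample $Y$ given $X$, using a prefix-free message of expected length at most $2I(X;Y)+O(1)$.

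Take an $R$-round protocol and make the coins of the central node public. Given the public coins and the earlier messages, the next message of party $m$ depends on $\D$ only through $\D_m$. Apply the result to each of the $2R$ messages in turn, conditionally on this history, and let the central node forward every encoded message. At the end, each party samples its output from its conditional law given its own data and $\Pi$. The two outputs are conditionally independent given $(\D,\Pi)$, so their joint law is unchanged.

By the chain rule, the parties now send at most $2I(\D;\Pi)+O(R)$ bits in expectation. Abort if they would exceed $24$ times this bound. The failure probability is then at most $\frac13+\frac1{24}=\frac38$. Hence $48\,I(\D;\Pi)+O(R)\ge N^{2-\gamma/2}$, which gives $I(\D;\Pi)+R\ge N^{2-\gamma}$ for large $N$. \hfill$\square$

\end{document}
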